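# Local Minimizers of the Penalized Frame Potential and the Approximation Threshold for the Closest Unit Norm Tight Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y$ be a real or complex $d\times m$ matrix with columns of norm at most one, where $2\le d\le m$, and let $\rho=m/d$. We study the minimization of

$$\mathrm E_\alpha(T)=\|T-Y\|_F^2+\alpha^{-1}\|TT^*-\rho I\|_F^2$$

over matrices $T$ with unit columns. Up to an affine rescaling, this is Springer's Penalized Frame Potential for a fixed assignment of prototypes to data. The limit case $\alpha=0$ asks for the Finite Unit Norm Tight Frame closest to $Y$.

If $\alpha=0$, or if $\rho$ exceeds an absolute constant, every local minimizer is globally optimal up to an error per vector of $O(\rho^{-2}+m^{-1/2})$, uniformly in $\alpha$. In the real case a term $O(1/d)$ has to be added. Conversely, for every fixed rational $\rho\ge2$ and $0\le\alpha\le c\rho$, it is NP-hard to compute the minimum up to an error per vector of $c\rho^{-2}$, where $c>0$ is absolute. For fixed large redundancy, such $\alpha$ and high dimension, an arbitrary local minimizer is therefore as accurate, up to a constant factor, as any polynomial-time algorithm can be in the worst case, unless P = NP.

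For independent uniform complex unit vectors and $\rho$ above an absolute constant, with high probability there is exactly one local minimizer for every $\alpha\ge0$.

## 1 Introduction

Prototypes for the clustering of directional data should stay close to the data and also cover all directions of the data space. Springer, Ickstadt and Stöckler ([Spri 11]), building on Benedetto, Czaja and Ehler ([Bene 10]), express the second demand by the frame potential. Once each prototype $\theta_i$ has been assigned to a data vector $y_i$, their method leads to the problem

$$\text{(P2)}\quad\begin{cases}\min\limits_{T=[\theta_1,\dots,\theta_m]} & \|T^*T\|_F^2+\alpha\|T-Y\|_F^2\\ \text{s.t.} & \|\theta_1\|=\dots=\|\theta_m\|=1.\end{cases}$$

Without the data term, every local minimizer is a Finite Unit Norm Tight Frame (FUNTF) and hence global, by the theorem of Benedetto and Fickus ([Bene 03]). With the data term, Springer's thesis solves a relaxation in which the $m$ constraints are replaced by their sum. It leaves open the global minimization of (P2) and the existence of a duality gap ([Spri 13], Chapter 7, (Q2)).

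On the feasible set, the objective of (P2) equals $m^2/d+\alpha \mathrm E_\alpha$. For $\alpha\to0$, minimizing $\mathrm E_\alpha$ becomes a basic problem of frame theory: find the FUNTF closest to given vectors. Our three main results hold for $2\le d\le m$ and $\|y_i\|\le1$.

* **Local minimizers (Theorem 3.1).** If $\alpha=0$ or $\rho=m/d$ exceeds an absolute constant, every local minimizer satisfies
$$\frac{\mathrm E_\alpha(T)-\min \mathrm E_\alpha}{m}\le C\left(\frac1{\rho^2}+\min\Big\{\frac1\rho,\frac1{\sqrt m}\Big\}+\frac1d\right).$$
The last term is absent over $\mathbb C$. For $d\ge\rho^3$ the bound is $O(\rho^{-2})$.
* **Hardness (Theorem 4.3).** For fixed rational $\rho\ge2$ and $0\le\alpha\le c\rho$, computing $\min \mathrm E_\alpha/m$ within $c\rho^{-2}$ is NP-hard, even for normalized data.
* **Random data (Theorem 3.8).** For independent uniform complex unit vectors and $\rho$ above an absolute constant, with high probability the local minimizer is unique for all $\alpha\ge0$ simultaneously.

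Duality gaps do occur (Example 4.2). They obey the same bound as the local minimizers (Corollary 4.1) and vanish for the random data above.

Chapter 2 collects earlier work and the optimality conditions. Chapter 3 treats the local minimizers, Chapter 4 duality and complexity, and Chapter 5 lists open problems.

## 2 Frames

### 2.1 Finite Frames

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, $2\le d\le m$ and $\rho=m/d$. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(B^*A)$. The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$. Further, $x_+=\max\{x,0\}$ and $x^-=(-x)_+$. Constants, including those in $O(\cdot)$, are absolute unless stated otherwise. Over $\mathbb R$, "unitary" means orthogonal.

A matrix $T=[\theta_1,\dots,\theta_m]\in\mathbb K^{d\times m}$ with unit columns is a FUNTF if $TT^*=\rho I$. Explicit real FUNTFs exist for all $m\ge d$ ([Zimm 01]). As in [Spri 13], we call $\mathrm{NT}(T)=\|TT^*-\rho I\|^2$ the Non-Tightness.

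**Definition 2.1.** *Let $Y\in\mathbb K^{d\times m}$ have columns $y_i$ with $\|y_i\|\le1$. For $\alpha>0$, the functional $\mathrm E_\alpha(T)=\|T-Y\|^2+\mathrm{NT}(T)/\alpha$ is minimized over all matrices with unit columns. The functional $\mathrm E_0(T)=\|T-Y\|^2$ is minimized over all FUNTFs.*

If the norm constraints are dropped, the closest tight frame is given by the polar decomposition ([Fran 02], [Elda 02]). With the constraints, alternating projections ([Trop 05]) and gradient descent ([Casa 12]) are used to produce nearby FUNTFs. Ehler and Okoudjou ask how to find the closest one in the setting of probability measures ([Ehle 11], Problem 1).

The Paulsen problem asks for a worst-case bound on $\min \mathrm E_0$ when $Y$ is nearly tight. See [Kwok 18], [Hami 21] and, for the optimal order over $\mathbb C$, [Mixo 26]. Here the data need not be nearly tight, and the comparison is with the optimum for the given $Y$.

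The Benedetto–Fickus theorem has been reproved and extended in several directions ([Mixo 21], [Mass 16], [Cain 25]). The objectives in these works depend only on the frame operator and the norms of the vectors, which is not true of $\mathrm E_\alpha$.

### 2.2 Critical Points

We call $X=[x_1,\dots,x_m]$ *tangent* at $T$ if $\langle x_i,\theta_i\rangle=0$ for all $i$.

**Lemma 2.2.** *Let $\alpha>0$, let $T$ be a local minimizer of $\mathrm E_\alpha$, and put $S=TT^*$ and $N=\frac2\alpha(S-\rho I)$. There is a real matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with*

$$Y=NT+T\Lambda.\tag{2.1}$$

*Let $H(X)=\langle X,NX+X\Lambda\rangle$. Every $T'=T+X\in\mathbb K^{d\times m}$ satisfies, with $S'=T'T'^*$ and $g_i=\|\theta_i'\|^2-1$,*

$$\mathrm E_\alpha(T')+\sum_i(\lambda_i-1)g_i=\mathrm E_\alpha(T)+H(X)+\alpha^{-1}\|S'-S\|^2.\tag{2.2}$$

*For tangent $X$,*

$$H(X)+\alpha^{-1}\|XT^*+TX^*\|^2\ge0.\tag{2.3}$$

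*Proof.* The gradient of $\mathrm E_\alpha$ is $2(T-Y+NT)$, which gives (2.1). This is the extremal condition of [Spri 13]. Next,

$$\mathrm E_\alpha(T')-\mathrm E_\alpha(T)=\sum_i g_i-2\langle X,Y\rangle+2\langle X,NT\rangle+\langle X,NX\rangle+\alpha^{-1}\|S'-S\|^2.$$

Inserting (2.1) and $2\langle x_i,\theta_i\rangle=g_i-\|x_i\|^2$ yields (2.2). For (2.3), normalize the columns of $T+tX$, apply (2.2) and let $t\to0$. □

After a unitary change of coordinates and a permutation of the columns, we may assume

$$N=\operatorname{diag}(\nu_1\le\dots\le\nu_d),\qquad\lambda_1\le\dots\le\lambda_m.$$

Then $\sum_k\nu_k=0$, and $S$ is diagonal with entries $s_k=\rho+\alpha\nu_k/2$. The array $h_{ki}=\nu_k+\lambda_i$ is nondecreasing in both indices, and

$$y_{ki}=h_{ki}\theta_{ki},\qquad H(X)=\sum_{k,i}h_{ki}|x_{ki}|^2.\tag{2.4}$$

By (2.2), only negative entries of this array can prevent $T$ from being a global minimizer. We set

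$$\gamma=-\nu_1\ge0,\qquad\tau=8+2\gamma,\qquad\sigma=\nu_d-\nu_1,\qquad a_0=\lfloor d/2\rfloor+1.$$

**Lemma 2.3.** *In this situation:*

*(i) $h_{1i}\le1$ and $h_{di}\ge-1$ for all $i$, and $\sum_ih_{1i}\le m(1-\gamma)$.*

*(ii) $\nu_a-\nu_1\le2\gamma$ and $s_a\le2\rho$ for $a\le a_0$.*

*(iii) $S+2\alpha I\succeq(\rho-1)I$.*

*Proof.* Part (i) follows from $\theta_i^*(N+\lambda_i)\theta_i=\theta_i^*y_i\in[-1,1]$ and $\operatorname{tr}(NS)=\frac\alpha2\|N\|^2\ge0$.

For (ii), at least $d/2$ indices $k$ satisfy $k\ge a$, while $\sum_k(\nu_k-\nu_1)=d\gamma$ and $\sum_ks_k=m$.

For (iii), let $X$ have the single nonzero column $x_i=e_1-\theta_i\theta_i^*e_1$. By (2.1), $H(X)\le h_{1i}+3$, so (2.3) gives $h_{1i}\ge-3-2/\alpha$. With (i) we obtain $\gamma\le4+2/\alpha$, that is, $s_1\ge\rho-1-2\alpha$. □

## 3 Analysis of the Local Minimizers

Let $p=2$ for $\mathbb K=\mathbb R$ and $p=1$ for $\mathbb K=\mathbb C$, so that $\mathbb K^p$ has real dimension two. Define

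$$\Delta=\frac1{\rho^2}+\min\Big\{\frac1\rho,\frac1{\sqrt m}\Big\}+\frac{p-1}d.$$

**Theorem 3.1.** *There are absolute constants $\rho_0$ and $C$ with the following property. Let $2\le d\le m$ and $\|y_i\|\le1$. Suppose that $\alpha=0$, or that $\alpha>0$ and $\rho\ge\rho_0$. Then every local minimizer $T$ of $\mathrm E_\alpha$ satisfies*

$$\mathrm E_\alpha(T)\le\min \mathrm E_\alpha+Cm\Delta.$$

We prepare the proof by five lemmata. In Sections 3.1 and 3.2, $\alpha>0$, $\rho\ge49$, and $T$ is a local minimizer in the normal form of Section 2.2.

### 3.1 Directions of Descent

**Lemma 3.2.** *$h_{pi}\ge0$ for all $i>2d$.*

*Proof.* The matrices supported on the first $p$ rows and the first $2d+1$ columns form a real space of dimension $4d+2$. Tangency imposes $2d+1$ real conditions and $XT^*=0$ imposes $2d$. Hence a nonzero solution $X$ exists, and $H(X)\ge0$ by (2.3). This is impossible if $h_{p,2d+1}<0$. □

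The next lemma is the source of the exponent two in Theorem 3.1. The remaining vectors can compensate a motion of a few vectors at relative cost $O(1/\rho)$. This may fail in some directions, for instance near an orthogonal decomposition of the frame, but a trace argument limits their number.

**Lemma 3.3.** *If $p\le a\le a_0$, $b\le m$ and $ab>8d$, then $h_{ab}\ge-49\tau/\rho$.*

*Proof.* Let $\tilde T=[T,\sqrt{2\alpha}\,I]$ and $Q=\tilde T^*(S+2\alpha I)^{-1}\tilde T$. This is an orthogonal projection of rank $d$. By Lemma 2.3(iii), $Q_{ii}\le1/(\rho-1)$ for $i\le m$.

Let $\mathcal V$ be the real space of $d\times(m+d)$ matrices supported on the first $a$ rows. The map $\Pi W=WQ$ is an orthogonal projection of $\mathcal V$. A unit vector $W\in\mathcal V$ supported on column $i$ satisfies

$$\|\Pi W\|^2=Q_{ii}.\tag{3.1}$$

For $i\le m$, let $n_i\in\mathcal V$ be supported on column $i$ and agree there with the first $a$ entries of $\theta_i$. Let $\mathcal N$ be the real span of the mutually orthogonal $n_i$. Suppose that $W=[W_1,W_2]\in\mathcal V$ satisfies $W\perp\mathcal N$ and $\Pi W=0$. Then $W_1$ is tangent and $W_1T^*=-\sqrt{2\alpha}\,W_2$, so (2.3) gives

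$$H(W_1)+8\|W_2\|^2\ge0.\tag{3.2}$$

Let $K$ be the compression of $\Pi$ to $\mathcal N$. By (3.1), $\operatorname{tr}K\le\operatorname{tr}Q=d$. The eigenvectors of $K$ with eigenvalue greater than $1/2$ therefore span a space $\mathcal N_1$ of dimension at most $2d$.

The matrices supported on the rectangle $k\le a$, $i\le b$ form a real space of dimension $D=2ab/p\ge\max\{ab,2b\}$. We restrict this space in three ways.

* The condition $X\perp\mathcal N$ has codimension at most $b\le D/2$.
* By (3.1), the form $\|\Pi X\|^2$ has trace at most $D/(\rho-1)$. It is thus bounded by $4\|X\|^2/(\rho-1)$ on a subspace of codimension at most $D/4$.
* The condition $\Pi X\perp\mathcal N_1$ has codimension at most $2d<D/4$.

Some $X$ with $\|X\|=1$ lies in all three subspaces. Let $z$ be the orthogonal projection of $\Pi X$ onto $\mathcal N$. Since $z\perp\mathcal N_1$, there is $n\in\mathcal N$ with $(1-K)n=z$ and $\langle n,z\rangle\le2\|z\|^2$. The matrix $W=(1-\Pi)(X+n)$ satisfies $\Pi W=0$ and $W\perp\mathcal N$. Moreover,

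$$\|W-X\|^2=\|\Pi X\|^2+\langle n,(1-K)n\rangle\le3\|\Pi X\|^2\le\frac{12}{\rho-1}\le\frac14.$$

So the part of $W$ on the rectangle has squared norm at least $1/4$, and the remaining part has squared norm at most $12/(\rho-1)$. By Lemma 2.3, all coefficients of the form (3.2) in the first $a$ rows are at most $\tau$. If $h_{ab}<0$, it follows that

$$0\le\frac{h_{ab}}4+\frac{12\tau}{\rho-1}.$$

The claim follows from $48/(\rho-1)\le49/\rho$. □

### 3.2 Bounds for the Lagrange Multipliers

It remains to bound $\tau$ independently of $\alpha$. Put $\mu=\frac1d\sum_k(\nu_k-\nu_p)_+$.

**Lemma 3.4.** *For $\mathbb K=\mathbb R$ we have $\nu_2-\nu_1\le2+300(\mu+2)$.*

*Proof.* Since $\sum_i\theta_{1i}^2=s_1\le\rho$, the set $I_0=\{i:\theta_{1i}^2\le3/(2d)\}$ has at least $m/3$ elements. For $i\in I_0$ we have $1-\theta_{1i}^2\ge1/4$. Hence (2.4) and $\|y_i\|\le1$ give $h_{2i}\le2$.

Let $w$ be a standard Gaussian vector in $e_1^\perp$. For $i\in I_0$, the event $|w^T\theta_i|<1/10$ has probability less than $1/6$. The nonnegative variable $w^T(N-\nu_2+2)w$ has mean at most $d(\mu+2)$. By two applications of Markov's inequality, there is a $w$ such that

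$$w^T(N-\nu_2+2)w\le2d(\mu+2)$$

and $I=\{i\in I_0:|w^T\theta_i|\ge1/10\}$ has at least $m/6>2d$ elements.

For $i\in I$ let $t_i=\theta_{1i}/w^T\theta_i$, so that $t_i^2\le150/d$. Choose $c\ne0$ supported on $I$ with $\sum c_i\theta_i=\sum c_it_i\theta_i=0$. The matrix with columns $x_i=c_i(e_1-t_iw)$ is tangent and satisfies $XT^*=0$. Therefore

$$0\le H(X)=\sum_{i\in I}c_i^2\big(h_{1i}+t_i^2\,w^T(N+\lambda_i)w\big)\le\|c\|^2\big(2-(\nu_2-\nu_1)+300(\mu+2)\big).\qquad\square$$

**Lemma 3.5.** *We have*

$$h_{1i}\ge-2\gamma-49\tau/\rho\ge-2\tau\quad(i\ge16),\tag{3.3}$$

$$h_{1i}\ge-1-2\tau-\sqrt{2d}\quad(1\le i\le m),\qquad\sum_ih_{pi}^-\le22d\tau.\tag{3.4}$$

*If $\rho\ge\rho_0$ for a suitable absolute constant $\rho_0$, then $\tau=O(1)$.*

*Proof.* Lemma 3.3 with $a=a_0$ and $b=16$, together with Lemma 2.3(ii), gives (3.3).

If $\sigma>2\tau$, then $h_{di}\ge\sigma-2\tau$ for $i\ge16$, and (2.4) yields

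$$\rho\le s_d=\sum_i|\theta_{di}|^2\le15+\frac m{(\sigma-2\tau)^2}.$$

Thus $\sigma\le2\tau+\sqrt{2d}$ in every case. The first bound in (3.4) follows from $h_{1i}=h_{di}-\sigma\ge-1-\sigma$. By Lemma 3.2,

$$\sum_ih_{pi}^-\le15(1+2\tau+\sqrt{2d})+4d\tau\le22d\tau.$$

Now $(\nu_k-\nu_p)_+\le|h_{ki}|+h_{pi}^-$, and $\sum_k|h_{ki}||\theta_{ki}|^2=\sum_k|y_{ki}||\theta_{ki}|\le1$. Both $s_k$ and $(\nu_k-\nu_p)_+$ are nondecreasing in $k$. Chebyshev's sum inequality therefore gives

$$m\mu\le\sum_ks_k(\nu_k-\nu_p)_+\le m+\sum_ih_{pi}^-,$$

so $\mu\le1+22\tau/\rho$. Finally, $\gamma\le\mu+\nu_p-\nu_1$, and Lemma 3.4 shows $\tau\le C_1(1+\tau/\rho)$ with an absolute constant $C_1$. Take $\rho_0=\max\{49,2C_1\}$. □

### 3.3 Minimal Property

The set of FUNTFs may have singular points, at which multipliers need not exist. The following lemma avoids this difficulty.

**Lemma 3.6.** *Let $T$ be a local minimizer of $\mathrm E_0$, let $t>0$ and put $Y^{(t)}=(Y+tT)/(1+t)$. For small $\alpha>0$, the functional $\mathrm E_\alpha$ with data $Y^{(t)}$ has local minimizers $T_\alpha$ with $T_\alpha\to T$ as $\alpha\to0$.*

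*Proof.* For $T'$ with unit columns, $(1+t)\|T'-Y^{(t)}\|^2$ and $\|T'-Y\|^2+t\|T'-T\|^2$ differ by a constant. Hence $T$ is the unique FUNTF closest to $Y^{(t)}$ within some closed ball around $T$. Let $T_\alpha$ minimize $\mathrm E_\alpha$, with data $Y^{(t)}$, over the feasible points of this ball. Since $\mathrm E_\alpha(T_\alpha)\le\|T-Y^{(t)}\|^2$, every limit point is a FUNTF and equals $T$. In particular, $T_\alpha$ is eventually an interior point of the ball. □

*Proof of Theorem 3.1.* Let $\alpha>0$ first. Choose

$$a=\max\big\{p,\lceil\sqrt{d/\rho}\,\rceil\big\}\le a_0,\qquad N'=\operatorname{diag}\big((\nu_a-\nu_k)_+\big).$$

For any $T'=T+X$, the inequality $h_{ki}\ge-h_{ai}^--N'_{kk}$ gives

$$H(X)\ge-\sum_ih_{ai}^-\|x_i\|^2-\operatorname{tr}(N'XX^*).$$

We use $\|x_i\|^2\le4+2g_i$ and $XX^*\preceq4S+2(S'-S)$, as well as

$$\alpha^{-1}\|S'-S\|^2-2\langle N',S'-S\rangle\ge-\alpha\|N'\|^2.$$

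Since $\alpha N'_{kk}=2(s_a-s_k)_+$, we have $4\operatorname{tr}(N'S)+\alpha\|N'\|^2\le4s_a\operatorname{tr}N'$. Thus (2.2) implies

$$\mathrm E_\alpha(T')+\sum_i(\lambda_i-1+2h_{ai}^-)g_i\ \ge\ \mathrm E_\alpha(T)-4\sum_ih_{ai}^--4s_a\operatorname{tr}N'.\tag{3.5}$$

We bound $h_{ai}^-$ by (3.4) for $i\le15$, by (3.3) for $16\le i\le8d/a$, by Lemma 3.3 for $8d/a<i\le2d$, and by Lemma 3.2 for $i>2d$. With $\tau=O(1)$ and Lemma 2.3(ii), this gives

$$\sum_ih_{ai}^-+s_a\operatorname{tr}N'=O\Big(\sqrt d+\frac da+\frac d\rho+\rho(a-1)\Big).$$

Both $\sqrt d$ and $d/a$ are at most $\min\{d,\sqrt m\}$. If $a>p$, then $d>\rho$ and $\rho(a-1)\le\sqrt m\le d$. Otherwise $\rho(a-1)=(p-1)\rho$. The error in (3.5) is therefore $O(m\Delta)$. Since $g_i=0$ for feasible $T'$, the claim follows.

For $\alpha=0$ and $\rho\ge\rho_0$, apply this to the minimizers from Lemma 3.6. Every FUNTF $T'$ satisfies

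$$\|T_\alpha-Y^{(t)}\|^2\le\|T'-Y^{(t)}\|^2+Cm\Delta.$$

Let $\alpha\to0$ and then $t\to0$. For $\rho<\rho_0$, the claim follows from $0\le \mathrm E_0\le4m$ after enlarging $C$. □

For $\alpha=0$, the additional term in the real case cannot be removed.

**Example 3.7.** Let $\mathbb K=\mathbb R$ and $\rho\in\mathbb N$, and let $T$ consist of $\rho$ copies of the standard basis. Put $y_i=-e_1/2$ if $\theta_i=e_1$, and $y_i=\theta_i$ otherwise. Then (2.1) holds with $N=-\frac34e_1e_1^T$ and $\lambda_i=\frac14$ or $\lambda_i=1$, respectively.

The calculation of Lemma 2.2 gives $\mathrm E_0(T')-\mathrm E_0(T)=H(T'-T)$ for FUNTFs $T'$, and $H$ is positive definite on tangent matrices. Hence $T$ is a strict local minimizer. Reversing all copies of $e_1$ lowers $\mathrm E_0$ by $2m/d$.

### 3.4 Random Data

**Theorem 3.8.** *There are absolute constants $\rho_1,c>0$ with the following property. Let $\mathbb K=\mathbb C$, $d\ge2$ and $\rho\ge\rho_1$, and let the $y_i$ be independent and uniformly distributed on the unit sphere. With probability at least $1-e^{-cm}$, the functional $\mathrm E_\alpha$ has exactly one local minimizer for every $\alpha\ge0$, and (P2) has no Lagrangian duality gap for any $\alpha>0$.*

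*Proof.* For a unit vector $v$ and an index set $I$, put $\zeta_i=\sqrt d\,|v^*y_i|$ and $\xi_v(I)=m^{-1}\sum_{i\in I}\zeta_i^2$. We claim that there are constants $\delta,\varepsilon\in(0,\frac1{100})$ such that, with the stated probability, the following hold for all $v$ and $I$:

(a) $|\xi_v(\{1,\dots,m\})-1|<\varepsilon$;

(b) $\xi_v(I)<\varepsilon$ if $|I|\le2d$;

(c) $\xi_v(I)<\frac1{100}$ if $|I|\le2\delta m$;

(d) $\xi_v(I)>20\varepsilon$ if $|I|\ge\delta m$.

The variable $\zeta_i^2/d$ has the distribution $\mathrm{Beta}(1,d-1)$. So $\zeta_i^2$ has mean one, density at most one and tail at most $e^{-t/2}$. Fix $\eta>0$ and a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$. Bernstein's inequality on a net of $e^{O_\eta(d)}$ vectors $v$ ([Vers 18], Sections 2.8 and 4.2) shows, for large $\rho$ and outside an event of exponentially small probability, that

$$\sup_v\Big|m^{-1}\sum_i\varphi(\zeta_i)^2-\mathbb E\varphi(\zeta_1)^2\Big|<\eta.$$

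The passage from the net to the sphere is justified because the square root of the empirical mean is Lipschitz in $v$ with constant $\|Y\|_{op}/\sqrt\rho$. This constant is at most $2$, by the estimate on the net for $\varphi(x)=x$.

The choice $\varphi(x)=x$ gives (a). For $|I|\le tm$ and $R>0$,

$$\xi_v(I)\le2R^2t+2m^{-1}\sum_i(\zeta_i-R)_+^2.$$

Taking $R$ large and then $\delta$ small gives (c). Set $\varepsilon=\delta^2/100$. A second choice of $R$, with $t=2/\rho$, gives (b). Finally, let $\varphi(x)=\min\{x,r\}$ with $r^2=\delta/2$. For $|I|\ge\delta m$ we obtain

$$\xi_v(I)\ge r^2(1-r^2)-\eta-(1-\delta)r^2=\delta^2/4-\eta,$$

which gives (d).

From now on we use only (a)–(d) and $\frac34<\|y_i\|\le1$. Let $\alpha>0$ and let $T$ be a local minimizer. For $i>2d$ we have $0\le h_{1i}\le1$, hence $|\theta_{1i}|\ge|y_{1i}|$. On $I=\{i>2d:h_{1i}<0.95\}$ we even have $|\theta_{1i}|^2\ge1.1|y_{1i}|^2$. By (a) and (b),

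$$1\ge s_1/\rho\ge1-2\varepsilon+\xi_{e_1}(I)/10.$$

Thus $|I|<\delta m$ by (d). For large $\rho$, the set $J=\{i:h_{1i}<0.95\}$ therefore has at most $2\delta m$ elements.

Lemma 2.3(i) and (3.4) give $m(1-\gamma)\ge0.93m-22d\tau$, so $\gamma\le0.07+O(1/\rho)$. By (3.3), $h_{1i}\ge-\frac14$ for $i\ge16$. If $\sigma\ge\frac12$, then $h_{di}\ge\frac14$ for $i\ge16$ and $h_{di}\ge1.45$ outside $J$. By (2.4), (a) and (c), this leads to the contradiction

$$1\le\frac{s_d}\rho\le\frac{15}\rho+\frac{16}{100}+\frac{1.01}{1.45^2}<1.$$

Hence $\sigma<\frac12$.

Apply (2.3) to the matrix with the single nonzero column $\sqrt{-1}\,\theta_i$. It satisfies $XT^*+TX^*=0$, so $h_{di}\ge0$ and $h_{1i}>-\frac12$. Since $\max_k|h_{ki}|\ge\|y_i\|>\frac34$, we obtain $h_{di}>\frac34$ and $h_{1i}>\frac14$ for all $i$.

By (2.2), $T$ minimizes a Lagrange function over all of $\mathbb C^{d\times m}$, so there is no duality gap. For feasible $T'$,

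$$\mathrm E_\alpha(T')\ge \mathrm E_\alpha(T)+\tfrac14\|T'-T\|^2.$$

The strict inequalities used above persist for $Y^{(t)}$ with small $t$. By Lemma 3.6, the last estimate therefore extends to $\alpha=0$. It implies uniqueness. □

## 4 The Problem from a Perspective in Complexity Theory

### 4.1 Relaxation and Dualization

For arbitrary $T$, the objective of (P2) equals $m^2/d+\alpha \mathrm E_\alpha(T)+2\rho\sum_i(\|\theta_i\|^2-1)$. The Lagrangian duals of the two formulations thus agree up to rescaling and a shift of the multipliers.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, and for rational input, $\min \mathrm E_\alpha$ can be computed in polynomial time up to an error $O(m\Delta)$. For $\alpha>0$ and $\rho\ge\rho_0$, the duality gap of (P2) is $O(\alpha m\Delta)$.*

*Proof.* The second statement is (3.5). For the first, let $R_\alpha$ be the minimum of

$$\sum_i\big(1+\|y_i\|^2-2\langle t_i,y_i\rangle\big)+\alpha^{-1}\Big\|\sum_i\Theta_i-\rho I\Big\|^2$$

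subject to $\Theta_i\succeq t_it_i^*$ and $\operatorname{tr}\Theta_i=1$. For $\alpha=0$, the last term is replaced by the constraint $\sum\Theta_i=\rho I$. This convex program is bounded and has the strictly feasible point $t_i=0$, $\Theta_i=I/d$. It can be solved within error $1\le m\Delta$ in polynomial time ([Grot 88]). Clearly $R_\alpha\le\min \mathrm E_\alpha$.

Let $\theta_i'$ be random vectors with mean $t_i$ and second moment $\Theta_i$. The derivations of (2.2) and (3.5) remain valid with $S'=\sum\Theta_i$ and expectations in all other terms. Hence $R_\alpha\ge\min \mathrm E_\alpha-Cm\Delta$ for $\alpha>0$.

For $\alpha=0$ and $\rho\ge\rho_0$, use $R_0\ge R_\alpha$ and $\min \mathrm E_\alpha\to\min \mathrm E_0$. For $\rho<\rho_0$, the statement is trivial. □

**Example 4.2.** Let $\mathbb K=\mathbb R$, $d=2$, $m\ge3$ odd, $y_1=\dots=y_m=e_1$ and $0<\alpha<2m$. Then (P2) has a positive duality gap.

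Indeed, the dual function is concave and symmetric in the multipliers, so it suffices to consider equal multipliers. The dual value is therefore at most the minimum of the objective on $\|T\|^2=m$, which is Springer's relaxation (P2∗). On this set, with $s=\|T\|_{op}^2$, the objective is at least

$$s^2+(m-s)^2+2\alpha m-2\alpha\sqrt{ms}.$$

Equality holds exactly when $e_1$ and the normalized constant vector form a leading singular pair of $T$. The derivative at $s=m$ is $2m-\alpha>0$. Every minimizer of the relaxation thus has a constant first row and a nonzero second row with sum zero. Unit columns would force the entries of the second row to have equal modulus, which is impossible for odd $m$.

### 4.2 Auxiliary Problems

For $d\ge\rho^3$ we have $\Delta\le3\rho^{-2}$. The next theorem shows that this order is optimal.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Fix $\mathbb K$, a rational number $\rho\ge2$ and $\alpha\in[0,c\rho]$. Given a rational $d\times m$ matrix $Y$ with unit columns and $m=\rho d$, it is NP-hard to compute $\min \mathrm E_\alpha$ within $cm/\rho^2$.*

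We start from the gap version of MAX-CUT ([Alim 00], [Berm 99]). For a simple graph with $n$ vertices and degrees at most three, let $u(z)$ be the number of edges left uncut by $z\in\{\pm1\}^n$. For some $\varepsilon_0>0$, it is NP-hard to distinguish $\min u\le t$ from $\min u\ge t+\varepsilon_0n$. By taking disjoint copies, we may assume that $n$ is large and divisible by any fixed integer.

We call a family of maximization problems of size $k$ *hard* if, for an absolute $\varepsilon>0$, it is NP-hard to distinguish the following cases for a given threshold $t$:

(Y) some feasible point, the *witness*, has value at least $t$;

(N) all feasible points have value at most $t-\varepsilon k$.

For minimization, the inequalities are reversed. A requirement on the witness restricts (Y) only. In the next three lemmata, all coefficient matrices are real and rational, with operator norm $O(1)$.

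**Lemma 4.4.** *There is a fixed set $\mathcal E$ of pairs $1\le a<b\le11$ such that minimizing*

$$\Psi(U_1,\dots,U_{11})=\sum_{e=(a,b)\in\mathcal E}\|U_aG_e-G_e'U_b^*\|^2$$

*over unitary $U_a\in\mathbb K^{k\times k}$ is hard.*

*Proof.* Choose a prime $\ell\equiv3\pmod4$ with $n\le\ell=O(n)$. Put $q=\ell+1$ and $k=nq$. Coordinates are indexed by pairs $(v,x)$ of a vertex $v$ and a point $x$ of the projective line over $\mathbb F_\ell$. Paley's Hadamard matrix ([Pale 33]) provides mutually orthogonal sign vectors $f_1,\dots,f_n$ of length $q$, each with sum zero.

Let $G_1,G_2$ be the permutation matrices of $x\mapsto x+1$ and $x\mapsto x/(x+1)$, and let $G_3=\operatorname{diag}(f_v(x))$. For $w\in\mathbb K^n$ write $D_w=\operatorname{diag}(w)\otimes I_q$. We claim that every $X\in\mathbb K^{k\times k}$ satisfies

$$\min_w\|X-D_w\|\le C\sum_{j=1}^3\|XG_j-G_jX\|.\tag{4.1}$$

By Selberg's theorem, the Cayley graphs of $SL_2(\mathbb F_\ell)$ for the two elementary generators have a uniform spectral gap ([Lubo 94], Section 4.4). The same then holds for all transitive actions of these groups. The action on pairs $(x,y)$ has the two orbits $x=y$ and $x\ne y$. Let $\bar X$ arise by averaging each block $X_{uv}$ over each orbit. The spectral gap bounds $\|X-\bar X\|$ by a constant times the first two terms in (4.1).

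We have $f_u(x)\ne f_v(y)$ on at least half of each orbit, except when $u=v$ and $x=y$. Therefore $\|\bar XG_3-G_3\bar X\|^2\ge2\min_w\|\bar X-D_w\|^2$, and (4.1) follows.

Let $G_4=I$ and $G_5=\eta A\otimes I_q$, where $A$ is the adjacency matrix and $\eta>0$ is small. Define

$$\Psi=\sum_{a=1}^{10}\|U_a-U_{11}^*\|^2+\sum_{j=1}^4\|U_{2j-1}G_j-G_jU_{2j}^*\|^2+\|U_9G_5+G_5U_{10}^*\|^2.$$

If all $U_a$ equal $D_z$ for a sign vector $z$, then $\Psi=8\eta^2q\,u(z)=O(\eta^2k)$.

At a minimizer, the matrix $U=U_{11}$ therefore makes $\|U_a-U^*\|$ for $a\le10$, $\|U-U^*\|$ and the commutators in (4.1) all $O(\eta\sqrt k)$. So $U$ is within $O(\eta\sqrt k)$ of some $D_w$ with real $w$. A unitary matrix closest to $D_w$ is $D_z$, where $z$ is a sign vector of $w$. Hence all $U_a$ are within $O(\eta\sqrt k)$ of $D_z$, and the last term of $\Psi$ is at least $8\eta^2q\,u(z)-O(\eta^3k)$. Consequently,

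$$\min\Psi=8\eta^2q\min u+O(\eta^3k).$$

A small constant $\eta$ preserves the gap. □

**Lemma 4.5.** *Maximizing*

$$f(P)=\|(I-P)\Gamma P\|^2+\operatorname{tr}(B_1P),$$

*with symmetric $\Gamma,B_1$, over orthogonal projections of rank $\kappa$ in $\mathbb K^{2\kappa}$ is hard. This holds even if both diagonal $\kappa\times\kappa$ blocks of the witness must equal $I/2$.*

*Proof.* Let $\kappa=11k$, $\Gamma_0=\operatorname{diag}(I_k,2I_k,\dots,11I_k)$ and $\Gamma=\operatorname{diag}(\Gamma_0,-\Gamma_0)$. We use the seminorm $|M|_\Gamma=\|M\Gamma+\Gamma M\|$ and its bilinear form $(\cdot,\cdot)_\Gamma$.

For $e=(a,b)\in\mathcal E$, let $R\in\mathbb R^{\kappa\times\kappa}$ have the blocks $R_{ba}=G_e^*/(b-a)$ and $R_{ab}=-G_e'/(b-a)$. All its other blocks vanish. For unitary $U=\operatorname{diag}(U_1,\dots,U_{11})$, put

$$B=\begin{bmatrix}0&R\\R^*&0\end{bmatrix},\qquad J_U=\begin{bmatrix}0&U\\U^*&0\end{bmatrix},\qquad M_\pm=\tfrac12(M\pm J_UMJ_U).$$

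The involution $J_U$ anticommutes with $\Gamma$. Hence $|J_U|_\Gamma=0$ and $|M|_\Gamma^2=|M_+|_\Gamma^2+|M_-|_\Gamma^2$. The upper right block of $B_+$ is $\frac12(RU^*+UR^*)U$, so

$$|B_+|_\Gamma^2=\sum_{a<b}(b-a)^2\|R_{ab}U_b^*+U_aR_{ba}^*\|^2=\Psi(U).$$

For small $\delta>0$, consider the minimization of $|J-\delta B|_\Gamma^2$ over $J=2P-I$. Since $|J|_\Gamma^2=4\|\Gamma\|^2-8\|(I-P)\Gamma P\|^2$, this objective is a constant minus $8f(P)$, where $B_1$ is defined by $\operatorname{tr}(B_1P)=\frac\delta2(P,B)_\Gamma$.

Given $U$, let $K=\frac12(RU^*-UR^*)$, and replace $U$ by the unitary matrix $e^{\delta K}U$ in the definition of $J_U$. The resulting involution has zero diagonal blocks and equals $J_U+\delta B_-+O(\delta^2)$ in operator norm. Its value is $\delta^2\Psi(U)+O(\delta^3k)$. This provides the witness.

Conversely, let $J$ be a minimizer. Comparison with $J_I$ gives $|J|_\Gamma=O(\delta\sqrt k)$. Index the blocks of $J$ by the eigenvalues of $\Gamma$. The blocks $J_{ab}$ with $a+b\ne0$ then have total squared norm $O(\delta^2k)$. As $J$ is unitary, each $J_{a,-a}$ is a contraction with $k-\|J_{a,-a}\|^2=O(\delta^2k)$.

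For $a>0$, let $U_a$ be a unitary polar factor of $J_{a,-a}$. Since $(1-s)^2\le1-s^2$ on $[0,1]$, the matrix $D=J-J_U$ satisfies $\|D\|^2=O(\delta^2k)$. From $J^2=I$ we get $D_+=-\frac12J_UD^2$, hence $\|D_+\|_1=O(\delta^2k)$. As $\|B_+\|_{op}=O(1)$,

$$|J-\delta B|_\Gamma^2\ge|D_+-\delta B_+|_\Gamma^2\ge\delta^2\Psi(U)-2\delta(D_+,B_+)_\Gamma\ge\delta^2\Psi(U)-O(\delta^3k).$$

A small constant $\delta$ preserves the gap of Lemma 4.4. □

Let $d=4\kappa$. An isometry $Z\in\mathbb K^{d\times d/2}$ is called *balanced* if the four diagonal $\kappa\times\kappa$ blocks of $ZZ^*$ equal $I/2$.

**Lemma 4.6.** *Maximizing $g(Z)=\operatorname{tr}(Z^*BZ)+\langle Z,L\rangle$ over isometries $Z\in\mathbb K^{d\times d/2}$, with $B$ symmetric and $\|B\|_{op},\|L\|_{op}\le1$, is hard. This holds even if the witness must be balanced.*

*Proof.* Split $Z$ into blocks $Z_1,Z_2,Z_3$ with $2\kappa,\kappa,\kappa$ rows. Put $\omega=\kappa-\|Z_2\|^2+\|Z_3\|^2\ge0$. For small $\varepsilon>0$, we maximize $g_1(Z_1)-\varepsilon^{-3}\omega$, where

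$$g_1(Z_1)=\langle Z_1,I+\varepsilon\Gamma\rangle+\operatorname{tr}\big((\tfrac{\varepsilon^2}2B_1-\varepsilon\Gamma)Z_1Z_1^*\big).$$

Among partial isometries with $Z_1Z_1^*=P$, the first term has the maximum

$$\operatorname{tr}\sqrt{P(I+\varepsilon\Gamma)^2P}=\kappa+\varepsilon\operatorname{tr}(\Gamma P)+\tfrac{\varepsilon^2}2\|(I-P)\Gamma P\|^2+O(\varepsilon^3\kappa).$$

The maximum of $g_1$ among them is thus $\kappa+\frac{\varepsilon^2}2f(P)+O(\varepsilon^3\kappa)$. Each such $Z_1$ extends to an isometry with $Z_3=0$, $\omega=0$ and $ZZ^*=\operatorname{diag}(P,I,0)$.

For an arbitrary isometry $Z$, choose a projection $\Pi$ of rank $\kappa$ with $Z_2\Pi=Z_2$. Then

$$\|Z_1\Pi\|^2\le\kappa-\|Z_2\|^2,\qquad\|Z_1(I-\Pi)\|^2\ge\kappa-\|Z_3\|^2.$$

So the contraction $Z_1$ is within $\sqrt\omega$ of a partial isometry of rank $\kappa$. Replacing it changes $g_1$ by $O(\sqrt{\kappa\omega})\le\varepsilon^{-3}\omega+O(\varepsilon^3\kappa)$. The overall maximum is therefore $\kappa+\frac{\varepsilon^2}2\max f+O(\varepsilon^3\kappa)$, and a small constant $\varepsilon$ preserves the gap.

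Finally, pass to the coordinates $(Z_2\pm Z_3)/\sqrt2$. The coefficients remain rational, and the witness becomes balanced. Drop the constant term and divide by an absolute constant. □

### 4.3 Reduction to the Main Problem

*Proof of Theorem 4.3.* Take an instance of Lemma 4.6 with gap $\varepsilon_1d$, where $\varepsilon_1\le1$. Put

$$\varepsilon=\frac{\varepsilon_1}{38},\qquad c=\frac{\varepsilon^2}2,\qquad r=\rho-\tfrac12,\qquad w=\sqrt{\rho-1},\qquad\beta=\sqrt\rho-w.$$

Then $\frac12\le\beta\sqrt\rho\le1$. We may assume $r\kappa\in\mathbb N$. Let $\Phi$ be a real FUNTF of size $\kappa\times r\kappa$ and let $\Omega=r^{-1/2}I_4\otimes\Phi$, so that $\Omega\Omega^*=I$. The data are

$$Y=\tfrac12\big([w\Omega,\,0]+\varepsilon Y_1\big),\qquad Y_1=[-\beta B\Omega,\ \beta^2L].$$

This matrix has $rd+d/2=m$ columns, each of norm at most one. We normalize them at the end. For $T=[T_1,T_2]$ with unit columns, $\|T-Y\|^2$ is a known constant minus

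$$G(T)=-\tfrac12\|T_1-w\Omega\|^2+\varepsilon\langle T,Y_1\rangle.$$

*Case (Y).* For an isometry $Z$, define

$$W_Z=(\rho I-ZZ^*)^{1/2}=\sqrt\rho\,I-\beta ZZ^*,\qquad T_Z=[W_Z\Omega,\ Z].$$

Then $T_ZT_Z^*=\rho I$ and $\|W_Z-wI\|^2=\beta^2d/2$. Hence

$$G(T_Z)=G_0+\varepsilon\beta^2g(Z),\qquad G_0=-\beta^2d/4-\varepsilon\beta\sqrt\rho\operatorname{tr}B.\tag{4.2}$$

Each column of $\Omega$ is supported on one of the four coordinate blocks. If $Z$ is balanced, the columns of $W_Z\Omega$ have squared norm $(\rho-\frac12)/r=1$. Thus $T_Z$ is a FUNTF.

*Case (N).* Suppose first that $TT^*=\rho I$, with no condition on the column norms. Let $Z$ be an isometric polar factor of $T_2$ and let $W=(\rho I-T_2T_2^*)^{1/2}$. Write $T_1=W\Omega'$ with $\Omega'\Omega'^*=I$. Expanding gives

$$\|T_1-w\Omega\|^2=\|W-wI\|^2+w\|W^{1/2}(\Omega'-\Omega)\|^2=\beta^2d/2+x^2,$$

where $x\ge0$ satisfies

$$x^2\ge\|W-W_Z\|^2+2^{-1/2}\|T_1-W\Omega\|^2.$$

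Here we used that $W_Z$ equals $w$ on the range of $Z$, that $W$ and $W_Z$ both equal $\sqrt\rho$ on its complement, and that $w/\|W\|_{op}\ge2^{-1/2}$. It follows that

$$\|T_1-W_Z\Omega\|\le2x,\qquad\|T_2-Z\|\le\|T_2^*T_2-I\|\le2\sqrt\rho\,\|W-W_Z\|\le2\sqrt\rho\,x.$$

Therefore

$$G(T)\le G(T_Z)-x^2/2+4\varepsilon\beta\sqrt d\,x.\tag{4.3}$$

Now let $T$ be any feasible matrix. Replacing its singular values by $\sqrt\rho$ gives a tight matrix $T'$ whose distance $e=\|T-T'\|$ satisfies $\rho e^2\le\mathrm{NT}(T)$. Let $Z$ and $x$ belong to $T'$. The function $G$ is concave, and its gradient at $T'$ has norm at most $x+3\beta\sqrt d$. Also $\rho/\alpha\ge1+\varepsilon^{-2}$. With (4.3) we obtain

$$\begin{aligned}G(T)-\frac{\mathrm{NT}(T)}\alpha-G(T_Z)&\le\Big(4\varepsilon\beta\sqrt d\,x-\frac{x^2}4\Big)+\Big(ex-\frac{x^2}4-e^2\Big)+\Big(3\beta\sqrt d\,e-\frac{e^2}{\varepsilon^2}\Big)\\&\le19\varepsilon^2\beta^2d.\end{aligned}$$

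For $\alpha=0$, the same bound holds with $e=0$ and without the penalty term. By (4.2), the values of $\min \mathrm E_\alpha$ in the two cases are separated by a computable interval of length at least

$$(\varepsilon\varepsilon_1-19\varepsilon^2)\beta^2d\ge4\varepsilon^2d/\rho=8cm/\rho^2.$$

*Normalization.* Change the first row of $Y$ so that all columns become unit vectors. This perturbation has rank at most one and norm at most $2\sqrt m$. It changes $\langle T,Y\rangle$ by at most $2\sqrt m\,\|T\|_{op}$.

For either data matrix, comparison with a FUNTF shows that minimizers satisfy $\mathrm{NT}(T)\le4\alpha m$. Thus $\|T\|_{op}^2\le\rho+2\sqrt{\alpha m}$. Since $\rho$ and $\alpha$ are fixed, the minimum changes by a known constant plus $o(m)$.

Finally, use stereographic coordinates to replace each column by a rational unit vector at distance at most $1/m$. This changes the minimum by $O(1)$. For large $n$, the remaining gap exceeds $4cm/\rho^2$, so an approximation within $cm/\rho^2$ distinguishes (Y) from (N). □

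### 4.4 Related Problems

Turning second-order conditions into a dual certificate is a familiar technique for factorized semidefinite programs ([Boum 16]). The model for a statement like Theorem 3.1 is the result of Mei, Misiakiewicz, Montanari and Oliveira ([Mei 17]) that local maxima of certain rank-constrained programs are nearly global. The additional difficulty here is that the tightness condition couples all vectors and becomes infinitely stiff as $\alpha\to0$. In frame scaling, this coupling is controlled by assuming a spectral gap ([Kwok 21]). Lemma 3.3 instead counts the directions in which the gap fails.

Quadratic optimization over unitary matrices is known to be hard to approximate ([Brie 17]), and general quadratic optimization over Stiefel manifolds is NP-hard ([Lai 25]). The problem in Lemma 4.6 is an unbalanced Procrustes problem, whose NP-hardness is due to Shu ([Shu 26]). Theorem 4.3 needs bounded coefficients, a gap proportional to the dimension and a balanced witness, which is why the reduction is given in full. Inequality (4.1) is an instance of the standard principle that a spectral gap forces almost commuting matrices close to the commutant.

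## 5 Brief Discussion and Outlook

For the closest FUNTF with fixed rational redundancy $\rho\ge2$ and $d\ge\rho^3$, the best error per vector with which the optimal value can be computed in polynomial time is of order $\rho^{-2}$, unless P = NP. Every local minimizer attains this order. The same holds for the penalized problem when $\rho\ge\rho_0$ and $0<\alpha\le c\rho$. Three questions remain open.

(Q1) The clustering functional of [Spri 13] also optimizes the assignment of prototypes to data. Its local minimizers are local minimizers of (P2) for their own assignment, so Theorem 3.1 applies to that assignment. How well can the best assignment be approximated?

(Q2) Does Theorem 3.1 hold for all $\rho\ge1$ when $\alpha>0$, and is the middle term of $\Delta$ necessary?

(Q3) Does Theorem 3.8 hold for real data? Our proof uses the phase rotation of single vectors, which has no real counterpart.
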